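# An Adaptive Horvitz-Thompson Estimator within a Factor of Four of the Best Trimming

Claude

*Autonomous unpublished manuscript*

**Summary.** The improved Horvitz-Thompson estimator raises small inclusion probabilities to a threshold, and it comes with an unbiased estimator of its mean squared error (MSE). We ask what happens when this MSE estimator is minimized over all ways of raising the probabilities, with one free parameter per unit. Under the usual one-stage designs, the minimum is reached by changing a single weight, which subtracts the largest estimated conditional bias from the Horvitz-Thompson estimator. For every nonnegative population, the resulting MSE is at most four times that of the best modification chosen with knowledge of the whole population. This finite-sample bound covers Poisson, simple random and PPS sampling, with stratification and several stages. No estimator has a smaller constant over these designs. Minimizing over any smaller family, such as the thresholds, costs at most a factor of nine, which is also sharp. The constant four improves to $9/4$ under Poisson sampling and holds asymptotically under rejective sampling.

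KEY WORDS: Conditional bias; Horvitz-Thompson estimator; Oracle inequality; Unbiased risk estimation; Weight trimming; Winsorization.

## 1 Introduction

A few units with large weighted values can account for most of the variance of the Horvitz-Thompson (HT) estimator. Zong, Zhu and Zou (2019) proposed the improved HT (IHT) estimator, which raises the $K$ smallest inclusion probabilities to a common threshold. They gave an unbiased estimator of its MSE and proved that it dominates the HT estimator under Poisson sampling. Their choice of $K$ uses only the design, and they left the most efficient choice open.

In this paper, we let their MSE estimator choose the whole vector of modified probabilities. One would expect severe overfitting, since there is a parameter for every observation and the criterion is itself heavy-tailed. We show that the result is always within a factor of four of the best modification for the population at hand. The reason is an identity that holds in every sample: the intervals "estimate $\pm$ estimated root MSE", taken over all modifications, have a common point. We call this point the adaptive HT (AHT) estimator.

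Our benchmark includes the optimal winsorized estimators of Searls (1966) and Kokic and Bell (1994), whose cut-offs depend on the population. Fuller (1991) and Rivest (1994) showed the merits of winsorizing only the largest observation from a skewed distribution. Tuning by estimated MSE is also an old idea (Potter, 1990; Hulliger, 1995; Ionides, 2008). The estimator closest to ours is that of Beaumont, Haziza and Ruiz-Gazen (2013), which subtracts the average of the smallest and largest estimated conditional biases. To our knowledge, no data-driven rule has been shown to match the optimal MSE up to a universal constant.

The nearest finite-sample guarantees use Lepski's method. Orenstein (2022) selects a winsorization level from a finite grid for independent draws, with a failure probability that depends on the grid size and on third moments. Su, Srinath and Krishnamurthy (2020) select from a finite ordered family for which valid confidence bounds are given. Both allow signed data, and both compete with a high-probability bound on the error. We use nonnegativity and compete with the MSE itself, over an arbitrary family, without moment conditions and with sharp constants.

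Section 2 defines the benchmark. Section 3 introduces the AHT estimator, gives the upper and lower bounds, and treats the choice of $K$. Section 4 covers rejective sampling, Section 5 works out an example, and Section 6 lists what remains open. The Appendix contains the proofs.

## 2 IHT estimator and its drawback

Let $U=\{1,\dots,N\}$ carry values $y_k\ge0$ with total $t_y$. A sample $s$ is drawn with inclusion probabilities $\pi_k>0$ and $\pi_{kl}$. Put $x_k=y_k/\pi_k$, so that $\hat t_{\rm HT}=\sum_s x_k$. By PPS sampling we mean $n$ independent draws with probabilities $p_k$. In that case $s$ is the list of draws, sums over $s$ count repetitions, and $\pi_k=np_k$.

**Definition 1.** A *modification* is a vector $\pi^*$ with $\pi_k\le\pi_k^*\le\infty$ for all $k$. Its estimator and MSE are
$$\hat t(\pi^*)=\sum_s\frac{y_k}{\pi_k^*},\qquad R(\pi^*)=E\{\hat t(\pi^*)-t_y\}^2 .$$
When $\pi_k^*=\max(\pi_k,a)$, we write $\hat t_a$ for the estimator. The *oracle risks* are
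$$R_{\rm opt}=\min_{\pi^*}R(\pi^*),\qquad R_{\rm thr}=\min_{0\le a\le1}{\rm MSE}(\hat t_a).$$

The IHT estimator is $\hat t_a$ with $a=\pi_{(K)}$, the $K$th smallest inclusion probability. Clearly $R_{\rm opt}\le R_{\rm thr}\le V(\hat t_{\rm HT})$. The minimizing $\pi^*$ may depend on all of $y$. Hence $R_{\rm opt}$ is also at most the MSE of any estimator that winsorizes large values at nonrandom cut-offs, even if each unit has its own cut-off.

No modification chosen from the design alone stays close to these risks. Take Poisson sampling with $\pi_k\equiv p<1$, and let $\bar u$ be the population mean of $u_k=p/\pi_k^*$. For $y\equiv1$, the squared bias is $N^2(1-\bar u)^2$, while $R_{\rm thr}\le N/p$. If $y$ is the indicator of one unit with $u_k\ge\bar u$, the variance is at least $\bar u^2(1-p)/p$, while $R_{\rm thr}\le{\rm MSE}(\hat t_1)=1-p$. One of these two populations therefore has
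$$R(\pi^*)/R_{\rm thr}\ \ge\ \tfrac14\min(Np,\,1/p).$$

## 3 Adaptive HT estimator

For $z\in\mathbb R^N$, let
$$\hat V(z)=\sum_{k\in s}\sum_{l\in s}A_{kl}z_kz_l$$
be an estimator of the variance of $\sum_sz_k$. The symmetric matrix $A$ may depend on $s$ but not on $z$. Given a modification, put
$$v_k=y_k/\pi_k^*,\qquad r_k=x_k-v_k\ge0,\qquad D=\sum_sr_k,\qquad b=E(D).$$
The bias of $\hat t(\pi^*)$ is $-b$, and we estimate its MSE by
$$\widehat{\rm MSE}(\pi^*)=\hat V(v)+D^2-\hat V(r).\tag{1}$$
For the HT variance estimator, $A_{kl}=1-\pi_k\pi_l/\pi_{kl}$ with $\pi_{kk}=\pi_k$. In this case (1) is the estimator in Theorem 1 of Zong et al. (2019), written for a general $\pi^*$.

**Definition 2.** Let $\hat B_k=\sum_{l\in s}A_{kl}x_l$, and let $M$ be the largest of $0$ and the $\hat B_k$, $k\in s$. The AHT estimator is
$$\hat t_{\rm AHT}=\hat t_{\rm HT}-M .$$

With the HT variance estimator, $\hat B_k$ is the estimated conditional bias used by Beaumont et al. (2013).

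**Remark on special designs.** Under Poisson sampling, $\hat B_k=(1/\pi_k-1)y_k$. The AHT estimator gives weight one to the sampled unit for which this is largest and leaves the other weights alone. Under PPS sampling, it discards the draw with the largest $x_k$ and multiplies the sum of the others by $n/(n-1)$.

### 3.1 Properties of the AHT estimator

We use two conditions, neither of which involves $y$.

**Condition 1.** For every sample, $A$ is positive semidefinite and $A_{kk}\le1$ for all $k\in s$.

**Condition 2.** $E\hat V(z)=V(\sum_sz_k)$ for every $z\in\mathbb R^N$.

The textbook variance estimators satisfy both under Poisson sampling, and under simple random or PPS sampling with $n\ge2$. The conditions are preserved by stratification and by multistage sampling. Appendix A.8 gives the details.

**Theorem 1.** *Under Condition 1, for every sample and every modification,*
$$\widehat{\rm MSE}(\pi^*)=\{\hat t(\pi^*)-\hat t_{\rm AHT}\}^2+\{\hat V(x)-M^2\}+2\sum_sr_k(M-\hat B_k),\tag{2}$$
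*and all three terms are nonnegative. In particular,*
$$|\hat t(\pi^*)-\hat t_{\rm AHT}|\le\widehat{\rm MSE}(\pi^*)^{1/2}.\tag{3}$$
*Suppose further that the design is PPS sampling, or that it is without replacement and $A_{kl}\le0$ for $k\ne l$. Then $\widehat{\rm MSE}$ is minimized by modifying at most one unit, and every minimizer gives the estimate $\hat t_{\rm AHT}$.*

**Proof.** See Appendix A.1.

Since (3) holds for all modifications at once, it applies to the one that the oracle would choose.

**Theorem 2.** *Under Conditions 1–2, every nonnegative population satisfies*
$${\rm MSE}(\hat t_{\rm AHT})\le4R_{\rm opt}.\tag{4}$$
*Moreover, for every modification,*
$${\rm MSE}(\hat t_{\rm AHT})^{1/2}\le R(\pi^*)^{1/2}+b+\Big\{E\max_{k\in s}(Av)_k^2\Big\}^{1/2}.\tag{5}$$

**Proof.** See Appendix A.2.

By (5), the ratio to $R_{\rm opt}$ tends to one whenever the oracle's bias and its largest remaining conditional bias are negligible relative to its root MSE. The variance of the HT estimator plays no role in this.

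The same proof applies to independent, identically distributed $X_1,\dots,X_n$ with finite mean $\mu$, as in importance sampling. If $n\ge2$ and $\bar X_-$ is the average of the $n-1$ smallest values, then
$$E(\bar X_--\mu)^2\le4\inf_cE\Big\{\frac1n\sum_{i=1}^n\min(X_i,c)-\mu\Big\}^2,\tag{6}$$
even when the variance is infinite.

The next theorem shows that the constant in (4) is the best possible. In all lower bounds, an estimator $\delta$ is any function of the sampled labels and values.

**Theorem 3.** *Consider stratified simple random sampling with two units per stratum, and let some stratum have size $N_1\ge3$. If ${\rm MSE}(\delta)\le CR_{\rm thr}$ for all $y\in\{0,1\}^N$, then*
$$C\ge4\,\frac{\sqrt{N_1}-\sqrt2}{\sqrt{N_1}+\sqrt2}.$$

**Proof.** See Appendix A.3.

Thus four cannot be lowered over the designs of Theorem 2, even against thresholds alone and for binary data. Poisson sampling allows a smaller constant.

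**Theorem 4.** *Under Poisson sampling, let $b_{\rm opt}$ be the absolute bias of a modification attaining $R_{\rm opt}$. Then*
$${\rm MSE}(\hat t_{\rm AHT})\le\min\Big\{\tfrac94R_{\rm opt},\ R_{\rm opt}+\tfrac{15}4b_{\rm opt}^2\Big\}.$$
*Conversely, let $\pi_k\equiv1/J$ for an integer $J\le N$. If ${\rm MSE}(\delta)\le CR_{\rm thr}$ for all $y\in\{0,1\}^N$, then $C\ge4/e-o(1)$ as $J\to\infty$.*

**Proof.** See Appendix A.4.

These guarantees require $y\ge0$, and the AHT estimator does not dominate the HT estimator. Neither limitation can be removed.

**Proposition 1.** *Consider Poisson sampling with $\pi_k\equiv1/J$ and $N=nJ$, where the integers $n$ and $J$ tend to infinity.*

*(i) If ${\rm MSE}(\delta)\le CR_{\rm thr}$ for all $y\in\mathbb R^N$, then $C\to\infty$.*

*(ii) If ${\rm MSE}(\delta)\le V(\hat t_{\rm HT})$ for all $y\in\{0,1\}^N$, then ${\rm MSE}(\delta)/R_{\rm thr}\ge\{1-o(1)\}J$ for some nonzero $y\in\{0,1\}^N$.*

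**Proof.** See Appendix A.5.

### 3.2 The choice of $K$

There are two natural ways to keep the hard-threshold form. The first is to minimize $\widehat{\rm MSE}$ over $K\in\{1,\dots,N\}$. The second is to let the threshold vary continuously until it reproduces the AHT estimate. Favre-Martinoz, Haziza and Beaumont (2015) used this kind of matching to turn the estimator of Beaumont et al. (2013) into a winsorization cut-off.

**Algorithm 1** (the choice of the threshold).

Step (i) Compute $M$ from Definition 2.

Step (ii) Let $\hat a$ be the largest $a\le1$ such that $\sum_s(1/\pi_k-1/a)_+\,y_k\le M$, and report $\hat t_{\hat a}$.

**Theorem 5.** *Assume Conditions 1–2.*

*(i) Let $\mathcal P$ be any nonrandom set of modifications, and let $\hat\pi$ minimize $\widehat{\rm MSE}$ over $\mathcal P$. Then*
$${\rm MSE}\{\hat t(\hat\pi)\}\le9\inf_{\pi^*\in\mathcal P}R(\pi^*).$$
*The constant $9$ is sharp for this rule, already when $\mathcal P$ consists of the thresholds $\pi_{(1)},\dots,\pi_{(N)}$.*

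*(ii) Algorithm 1 satisfies ${\rm MSE}(\hat t_{\hat a})\le4R_{\rm thr}$. Under sampling without replacement, it also satisfies ${\rm MSE}(\hat t_{\hat a})\le{\rm MSE}(\hat t_{\rm AHT})$.*

**Proof.** See Appendix A.6.

Part (i) has no term for the size or complexity of $\mathcal P$. By Theorem 3, Algorithm 1 has the smallest worst-case ratio to the best threshold that any estimator can guarantee over these designs.

## 4 Extension to Rejective Sampling

### 4.1 AHT estimator for rejective sampling

Rejective sampling draws a set $s$ of fixed size $n$ with probability proportional to $\prod_{k\in s}\omega_k$, where all $\omega_k>0$. It is the $\pi$PS design of maximum entropy. Its HT variance estimator can be negative, so we use a rescaled form of the estimator of Hájek (1964). Put
$$q_k=1-\pi_k,\qquad d=\sum_U\pi_kq_k,\qquad S=\sum_sq_k,$$
and take
$$\hat V(z)=\frac1{S-1}\sum_{k<l\in s}q_kq_l(z_k-z_l)^2.\tag{7}$$
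Then $\hat B_k=q_k\sum_{l\in s}q_l(x_k-x_l)/(S-1)$.

### 4.2 Properties under rejective sampling

The estimator (7) need not be unbiased, but its expectation can be bounded in terms of $d$ alone.

**Theorem 6.** *Under rejective sampling with $d\ge4$, let $\gamma=(d+3)/(d-2)$. Then (7) satisfies Condition 1, and*
$${\rm MSE}(\hat t_{\rm AHT})\le(1+\gamma)^2R_{\rm opt}.$$
*The upper bounds of Theorem 5 hold with $9$ and $4$ replaced by $(1+2\gamma)^2$ and $(1+\gamma)^2$.*

**Proof.** See Appendix A.7.

The constants are $4+O(1/d)$ and $9+O(1/d)$. Individual inclusion probabilities may be arbitrarily close to zero or one.

## 5 Numerical Example

Consider an attribute held by $m$ units, under Poisson sampling with $\pi_k\equiv p$. Here every threshold $\pi_{(K)}$ leaves the HT estimator unchanged. If $X$ sampled units hold the attribute, then
$$p\,\hat t_{\rm HT}=X,\qquad p\,\hat t_{\rm AHT}=X-(1-p)1\{X\ge1\}.$$
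By symmetry and convexity, the oracle multiplies $X$ by a constant. Let $p\to0$ with $mp\to\lambda$. After multiplication by $p^2$, the MSEs of the HT, AHT and oracle estimators tend to
$$\lambda,\qquad \lambda+1-(2\lambda+1)e^{-\lambda},\qquad \frac{\lambda^2}{1+\lambda}.$$
Table 1 is computed from these formulas.

**Table 1.** Limiting ratio of the MSE to $R_{\rm opt}$

| $\lambda$ | 0.01 | 0.1 | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| HT | 101 | 11 | 3 | 2 | 1.5 | 1.1 | 1.01 |
| AHT | 1.51 | 1.56 | 1.72 | 1.79 | 1.74 | 1.21 | 1.02 |

The ratio of the HT estimator is unbounded as the attribute becomes rare, while that of the AHT estimator stays below two in the table. For common attributes the AHT estimator is somewhat worse than the HT estimator. Proposition 1(ii) shows that a loss on some populations is unavoidable.

## 6 Concluding Remarks

For a nonnegative variable, the unbiased MSE estimator of the IHT estimator can be minimized over any family of modifications at a bounded cost. The largest family leads to a closed-form estimator with the optimal constant four.

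The chosen weights depend on the study variable, and we have not studied confidence intervals. Under Poisson sampling, we have only located the best possible constant between $4/e$ and $9/4$. It also remains open to characterize all designs that admit a bounded ratio.

## Appendix

Throughout, $\|W\|=(EW^2)^{1/2}$.

### A.1 Proof of Theorem 1

Since $v=x-r$, we have $\hat V(v)-\hat V(r)=\hat V(x)-2\sum_sr_k\hat B_k$. Hence
$$\widehat{\rm MSE}(\pi^*)=\hat V(x)+D^2-2DM+2\sum_sr_k(M-\hat B_k).$$
This is (2), because $\hat t(\pi^*)-\hat t_{\rm AHT}=M-D$.

The last term of (2) is nonnegative because $r_k\ge0$. The Cauchy-Schwarz inequality for the positive semidefinite matrix $A$ gives
$$\hat B_k^2\le A_{kk}\hat V(x)\le\hat V(x),$$
so the middle term is nonnegative too. This proves (3).

The middle term does not depend on $\pi^*$. For the last assertion, it therefore suffices to make the other two terms vanish. If $M=0$, take $\pi^*=\pi$. Otherwise choose $j$ with $\hat B_j=M$. The off-diagonal entries of $A$ are nonpositive and $x\ge0$, so $M\le A_{jj}x_j\le x_j$. We may thus take $r_j=M$ and all other $r_k=0$. If PPS sampling has drawn unit $j$ exactly $c$ times, these draws share the same $\hat B_j$, and we take $r_j=M/c$. $\Box$

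### A.2 Proof of Theorem 2

By Condition 2, $E\{D^2-\hat V(r)\}=b^2$, and so $E\,\widehat{\rm MSE}(\pi^*)=R(\pi^*)$. From (3),
$$\|\hat t_{\rm AHT}-t_y\|\le\|\hat t_{\rm AHT}-\hat t(\pi^*)\|+\|\hat t(\pi^*)-t_y\|\le2R(\pi^*)^{1/2}.$$
Minimizing over $\pi^*$ gives (4).

Let $M_r$ be defined as $M$, with $r$ in place of $x$. Then $|M-M_r|\le\max_k|(Av)_k|$. Apply (3) to the population with values $\pi_kr_k$ and the modification $\pi^*\equiv\infty$. This gives $(D-M_r)^2\le D^2-\hat V(r)$, whence $\|D-M_r\|\le b$. Now (5) follows from
$$\hat t_{\rm AHT}-t_y=\{\hat t(\pi^*)-t_y\}+(D-M_r)+(M_r-M).$$

For (6), take $x_i=X_i/n$, $v_i=\min(X_i,c)/n$ and the PPS matrix of Appendix A.8. We may assume that $v_i$ has finite variance. The proof of (3) used $r\ge0$ but not $x\ge0$. Also,
$$D^2-\hat V(r)=\frac n{n-1}\sum_{i\ne j}r_ir_j$$
has expectation $b^2$ as soon as the mean is finite. The proof of (4) now applies unchanged. $\Box$

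### A.3 Proof of Theorem 3

Set $y=0$ outside the given stratum. Within it, let $y^{k}$ be the indicator of unit $k$, and let $\bar y^{l}=1-y^{l}$. Their totals are $1$ and $N_1-1$. Using $\hat t_1$ for the first and $\hat t_{\rm HT}$ for the second,
$$R_{\rm thr}(y^k)\le1-2/N_1,\qquad R_{\rm thr}(\bar y^l)\le N_1/2-1.$$

When the pair $\{k,l\}$ is drawn, $y^k$ and $\bar y^l$ give the same data. Let $\theta$ be the value of $\delta$ on these data, where $(k,l)$ is a uniformly random ordered pair of distinct units and the other strata are sampled as usual. Each unit is drawn with probability $2/N_1$. Averaging the assumed inequality over the $y^k$, and then over the $\bar y^l$, gives
$$\|\theta-1\|^2\le\frac{C(N_1-2)}2,\qquad\|\theta-(N_1-1)\|^2\le\frac{CN_1(N_1-2)}4 .$$
By the triangle inequality, $N_1-2\le\frac12\{C(N_1-2)\}^{1/2}(\sqrt2+\sqrt{N_1})$. This rearranges to the claim. $\Box$

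### A.4 Proof of Theorem 4

Units with $\pi_k=1$ add no error to $\hat t_{\rm AHT}$, and modifying them only increases $R(\pi^*)$. We discard them and assume that some remaining $y_k$ is positive. Put
$$c_k=(1-\pi_k)x_k,\qquad \omega_k=\frac{\pi_k}{1-\pi_k},\qquad \Lambda(u)=\sum_{c_k>u}\omega_k .$$
The equation $\beta=\sum_U\omega_k(c_k-\beta)_+$ has a unique positive root. It is the cut-off equation of Searls-Kokic-Bell type; see Deroyon and Favre-Martinoz (2018) for Poisson sampling. Rescale $y$ so that $\beta=1$. Then
$$\int_1^\infty\Lambda(u)\,du=1.\tag{8}$$

*The oracle risk.* Put $\xi_k=(1-\pi_k)v_k\in[0,c_k]$. Then $R(\pi^*)=\sum_U\omega_k\xi_k^2+b^2$, with $b=\sum_U\omega_k(c_k-\xi_k)$. We have $b^2\ge2b-1$, and $\xi^2+2(c-\xi)$ is smallest on $[0,c]$ at $\xi=\min(c,1)$. This choice gives $b=1$. Hence $b_{\rm opt}=1$ and
$$R_{\rm opt}=\sigma^2+1,\qquad\text{where }\sigma^2=\sum_U\omega_k\min(c_k,1)^2.\tag{9}$$

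*A bound for the MSE.* Let $Z=\hat t_{\rm HT}-t_y$ and $F(u)=P(M\le u)$, and put
$$T(u)=\sum_{c_k>u}\omega_kc_k=\int_0^\infty\min\{\Lambda(u),\Lambda(u')\}\,du'.$$
The event $M\le u$ says that no unit with $c_k>u$ is sampled. Since $y_k=\omega_kc_k$, we get $E(Z\mid M\le u)=-T(u)$, and therefore $E(Z1\{M>u\})=F(u)T(u)$. Also $EZ^2=\int_0^\infty T(u)\,du$. Thus
$${\rm MSE}(\hat t_{\rm AHT})=E(Z-M)^2=\int_0^\infty\{T(1-2F)+2u(1-F)\}\,du .$$
The integrand decreases in $F$, and $F(u)=\prod_{c_k>u}(1+\omega_k)^{-1}\ge e^{-\Lambda(u)}$. Substituting this bound and symmetrizing,
$${\rm MSE}(\hat t_{\rm AHT})\le\int_0^\infty\!\!\int_0^\infty\kappa(l,l')\,du\,du',\tag{10}$$
where $l=\Lambda(u)$, $l'=\Lambda(u')$ and
$$\kappa(l,l')=\min(l,l')(1-e^{-l}-e^{-l'})+1-e^{-\min(l,l')}.$$

For $l\le l'$ we have $\kappa(l,l')=l(1-e^{-l'})+g(l)$, where $g(l)=1-(1+l)e^{-l}$. Split both integrals in (10) at $1$. By (8) and the monotonicity of $\Lambda$, the two mixed regions contribute $2\int_0^1(1-e^{-\Lambda})\,du+2\int_1^\infty g(\Lambda)\,du$. Using (8) again, the right side of (10) equals $H_1+H_2$, where
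$$H_1=\int_0^1\!\!\int_0^1\kappa(l,l')\,du\,du'+2\int_0^1(1-e^{-\Lambda})\,du,$$
$$H_2=\int_1^\infty\!\!\int_1^\infty\{\kappa(l,l')+l'g(l)+lg(l')\}\,du\,du'.$$

*The term $H_2$.* The elementary inequality $e^{-l}\ge(2-l)/(2+l)$ gives
$$1-e^{-l}+g(l)\le l,\qquad g(l)\le l^2/(2+l).$$
The second bound for $l\le2$, together with $g\le1$ for $l\ge2$, yields $(1+l)g(l)\le\frac34l^2$. For $0<l\le l'$, the integrand of $H_2$ is therefore
$$l\{1-e^{-l'}+g(l')\}+(1+l')g(l)\le ll'+\frac{l'}l(1+l)g(l)\le\frac74ll'.$$
It vanishes when $l=0$. By (8), $H_2\le7/4$.

*The term $H_1$.* Let $\phi(\lambda)$ be the length of $\{u\in[0,1]:\Lambda(u)>\lambda\}$. Put $Y(\lambda)=1+\int_0^\lambda\phi$ and $w=e^{-\lambda}$. For absolutely continuous $f$ with $f(0)=0$,
$$\int_0^1f(l)\,du=\int_0^\infty f'\phi\,d\lambda,\qquad\int_0^1\!\!\int_0^1f\{\min(l,l')\}\,du\,du'=\int_0^\infty f'\phi^2\,d\lambda .$$
Taking $f(\lambda)=\lambda$ in the second formula gives $\sigma^2=\int_0^\infty\phi^2d\lambda$. Since $\int_0^1\min(l,l')\,du'=Y(l)-1$, the first formula with $f=w(Y-1)$ gives
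$$\int_0^1\!\!\int_0^1\min(l,l')e^{-l}\,du\,du'=\int_0^\infty w(\phi-Y+1)\phi\,d\lambda .$$
The remaining terms of $H_1$ follow from $f=1-w$. Adding up,
$$H_1=\sigma^2+Q,\qquad Q=\int_0^\infty w(2Y\phi-\phi^2)\,d\lambda .$$

Integrating the derivative of $w^2Y^2/2$ shows that $\int_0^\infty w^2(Y^2-Y\phi)\,d\lambda=\frac12$. Consequently,
$$\frac54\sigma^2+\frac12-Q=\int_0^\infty\Big[\Big\{wY-\Big(1+\frac w2\Big)\phi\Big\}^2+\frac{1-w^2}4\phi^2\Big]d\lambda\ge0 .$$
Hence $H_1+H_2\le\frac94(\sigma^2+1)$. Moreover, $0\le\phi\le1\le Y\le1+\lambda$, so $Q\le\int_0^\infty w(1+2\lambda)\,d\lambda=3$. This gives $H_1+H_2\le\sigma^2+1+\frac{15}4$. By (9), both upper bounds are proved.

*The lower bound.* We may assume $C\le4$. Since $R_{\rm thr}=0$ at $y=0$, the estimator vanishes whenever all sampled values are zero.

For $k\le J$, let $G_k$ be the event that $k$ is the only sampled unit among $1,\dots,J$. Then $P(G_k)=J^{-1}(1-1/J)^{J-1}\ge1/(eJ)$. When $y$ is the indicator of $k$, we have $R_{\rm thr}\le1$, and so $E\{(\delta-1)^2\mid G_k\}\le eCJ$.

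The indicator of $\{1,\dots,J\}$ gives the same data on $G_k$. For this population and large $J$,
$${\rm MSE}(\delta)\ge(1-1/J)^JJ^2+e^{-1}\{J-1-(eCJ)^{1/2}\}^2=\{2/e-o(1)\}J^2.$$
The threshold $a=2/J$ has squared bias $J^2/4$ and variance at most $J^2/4$. Hence $C\ge4/e-o(1)$. $\Box$

### A.5 Proof of Proposition 1

(i) Compare $y\equiv1$ with the population obtained by changing $J$ of its values to $1-n$. The totals are $N$ and $0$. With probability at least $1/4$, no changed unit is sampled and the data coincide. The two MSEs therefore sum to at least $N^2/8$.

For the first population, $R_{\rm thr}\le V(\hat t_{\rm HT})\le N^2/n$. For the second, $\hat t_1$ is unbiased with variance at most $2n^2=2N^2/J^2$. Hence $C\ge\{8(1/n+2/J^2)\}^{-1}\to\infty$.

(ii) Write $p=1/J$, and place $m$ ones uniformly at random in the population. The numbers $X$ and $X'$ of sampled ones and zeros are independent, with laws ${\rm Bin}(m,p)$ and ${\rm Bin}(N-m,p)$. Given $(X,X')$, the law of the data does not depend on $m$.

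Let $\nu_j$ be the law of $p\delta$ given $X=j$ when $m=j$. If $m\ge j$ and $mp$ is bounded, the law of $p\delta$ given $X=j$ is within $o(1)$ of $\nu_j$ in total variation. Indeed, ${\rm Bin}(N-j,p)$ is ${\rm Bin}(N-m,p)$ shifted by an independent variable of bounded mean, and ${\rm Bin}(N-m,p)$ is unimodal with largest atom tending to zero.

Every subsequence has a further subsequence along which each $\nu_j$ converges weakly on $[-\infty,\infty]$, say to $\bar\nu_j$. Take $m=\lfloor\lambda/p\rfloor$, so that $p^2V(\hat t_{\rm HT})\le\lambda$. Fatou's lemma gives
$$\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\int(u-\lambda)^2\,\bar\nu_j(du)\le\lambda\qquad\text{for all }\lambda>0 .$$

A Poisson observation is admissible for its mean $\lambda\in(0,\infty)$ under squared error (Hodges and Lehmann, 1951). By strict convexity of the loss, $\bar\nu_j$ must be the point mass at $j$. For $m=1$, the average MSE is thus at least $p^{-1}\int(u-p)^2\nu_1(du)\ge\{1-o(1)\}J$, whereas $R_{\rm thr}\le1$. $\Box$

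### A.6 Proof of Theorem 5

(i) Fix $\pi^*\in\mathcal P$. By (3) and the definition of $\hat\pi$,
$$|\hat t(\hat\pi)-\hat t(\pi^*)|\le\widehat{\rm MSE}(\hat\pi)^{1/2}+\widehat{\rm MSE}(\pi^*)^{1/2}\le2\,\widehat{\rm MSE}(\pi^*)^{1/2}.$$
Hence $\|\hat t(\hat\pi)-t_y\|\le3R(\pi^*)^{1/2}$.

For sharpness, take PPS sampling with $n=2$, $p_N=p=2/(N+1)$ and $p_k=p/2$ for $k<N$. Let $x_k=1$ for $k<N$ and $x_N=1-h$, where $1/4<h<1$. Then $t_y=2-2ph$ and $V(\hat t_{\rm HT})=2p(1-p)h^2$. Every $K<N$ gives the HT estimator, while $K=N$ halves the terms with $k<N$.

With probability $2p(1-p)$, unit $N$ is drawn exactly once. The estimated MSE is then $h^2$ for $K<N$ and $(h-1/2)^2<h^2$ for $K=N$. The rule chooses $K=N$ and reports $3/2-h$. Its MSE is therefore at least
$$\frac{(1/2+h-2ph)^2}{h^2}\,V(\hat t_{\rm HT}).$$
The factor tends to $9$ as $N\to\infty$ and $h\downarrow1/4$.

(ii) The map $a\mapsto\hat t_a$ is continuous and nonincreasing, so $\hat t_{\hat a}=\max(\hat t_1,\hat t_{\rm AHT})$. For $a\le1$ we have $\hat t_a\ge\hat t_1$, and hence $|\hat t_{\hat a}-\hat t_a|\le|\hat t_{\rm AHT}-\hat t_a|$. The proof of (4) now gives the first bound. Without replacement, $\hat t_1=\sum_sy_k\le t_y$, so $|\hat t_{\hat a}-t_y|\le|\hat t_{\rm AHT}-t_y|$. $\Box$

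### A.7 Proof of Theorem 6

The sample size is fixed, so $S=\sum_{k\notin s}\pi_k$. Hence $d\le\sum_sq_k+\sum_{k\notin s}\pi_k=2S$, and
$$S-1\ge(d-2)/2\ge d/4\ge1 .$$
The matrix of (7) is positive semidefinite, with
$$A_{kk}=\frac{q_k(S-q_k)}{S-1},\qquad A_{kl}=-\frac{q_kq_l}{S-1}\quad(k\ne l).$$
Clearly $A_{kk}\ge q_k$, and $A_{kk}\le1$ because $(1-q_k)(S-1-q_k)\ge0$. Thus Condition 1 holds.

It suffices to show that $E\,\widehat{\rm MSE}(\pi^*)\le\gamma^2R(\pi^*)$. The arguments of Appendices A.2 and A.6 then give the stated constants.

For the bias part, write $D^2-\hat V(r)=\sum_{k,l\in s}(1-A_{kl})r_kr_l$. Here $1-A_{kk}\le\pi_k$, and $1-A_{kl}\le d/(d-2)$ for $k\ne l$. Lemma 1 gives $\pi_{kl}\le\pi_k\pi_l$, so
$$E\{D^2-\hat V(r)\}\le\frac d{d-2}\Big(\sum_U\pi_kr_k\Big)^2\le\gamma^2b^2 .$$

For the variance part, condition on $k,l\in s$. The other units then follow a rejective design. By two applications of Lemma 1, their inclusion probabilities satisfy $\pi_j'\le\pi_j$. Also $\sum_{j\ne k,l}(\pi_j-\pi_j')=q_k+q_l$. The conditional mean of $W=S-1$ is therefore
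$$\mu=q_k+q_l-1+\sum_{j\ne k,l}q_j\pi_j'\ \ge\ \sum_{j\ne k,l}q_j\pi_j-1\ \ge\ d-2 .$$
By negative correlation, its conditional variance is at most $\sum_{j\ne k,l}q_j^2\pi_j'\le d$. Since $W\ge d/4$,
$$E\Big(\frac1W\,\Big|\,k,l\in s\Big)=\frac1\mu+\frac1{\mu^2}E\Big\{\frac{(W-\mu)^2}W\,\Big|\,k,l\in s\Big\}\le\frac1\mu+\frac4{\mu^2}\le\frac{d+2}{(d-2)^2}.$$
Using Lemma 1 once more,
$$E\hat V(v)\le\frac{d+2}{(d-2)^2}\sum_{k<l}\pi_kq_k\pi_lq_l(v_k-v_l)^2\le\gamma^2\sum_{k<l}(\pi_k\pi_l-\pi_{kl})(v_k-v_l)^2 .$$
The last sum is the Sen-Yates-Grundy expression for $V(\sum_sv_k)$. Adding the two parts completes the proof. $\Box$

### A.8 Discussion on Conditions 1–2

**Example 1: Poisson sampling.** Take $A={\rm diag}(1-\pi_k)$.

**Example 2: PPS and simple random sampling, $n\ge2$.** Under PPS sampling, take
$$\hat V(z)=\frac n{n-1}\sum_s(z_k-\bar z_s)^2,$$
where $\bar z_s$ is the sample mean. This is unbiased and nonnegative, and $A_{kk}=1$. Under simple random sampling without replacement, multiply it by $1-n/N$.

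**Example 3: Stratified sampling.** Add the variance estimators of the strata. The matrix $A$ is block diagonal and inherits both conditions.

**Example 4: Multistage sampling.** Suppose that the first stage satisfies the conditions with matrix $A^{\rm I}$. Each selected primary unit $i$ is subsampled independently, by a design fixed in advance whose variance estimator $\hat V_i$ satisfies the conditions. Let $Z_i$ be the sum of $z_k$ over that subsample, and take
$$\hat V(z)=\sum_{i,j}A^{\rm I}_{ij}Z_iZ_j+\sum_i(1-A^{\rm I}_{ii})\hat V_i(z),$$
with sums over the first-stage sample. This form is nonnegative, and its diagonal entries are at most one. Given the first stage, its mean is $\sum_{i,j}A^{\rm I}_{ij}E(Z_i)E(Z_j)+\sum_iV(Z_i)$. Condition 2 follows from the law of total variance. Further stages follow by induction.

Some condition on the design is necessary. Under simple random sampling with $n=1$, the population $y\equiv1$ has $R_{\rm thr}=0$. An estimator with a finite ratio must therefore report $N$ on observing the value one. Its ratio at the indicator of a single unit is then at least $N-1$.

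### A.9 A lemma for proving Theorem 6

The following is a one-sided, finite-sample form of the approximation to $\pi_{kl}$ of Hájek (1964).

**Lemma 1.** *Under any rejective design, for $k\ne l$,*
$$\pi_k\pi_l-\pi_{kl}\ge\frac{\pi_kq_k\pi_lq_l}{d+3}\ge0 .$$

*Proof.* We may assume $0<n<N$. Let $s$ and $s'$ be independent samples, and let $L=|s\setminus s'|$. Define the events
$$G=\{k\in s\setminus s',\ l\in s'\setminus s\},\qquad G'=\{k,l\in s\setminus s'\}.$$
Then $P(G)=(\pi_k-\pi_{kl})(\pi_l-\pi_{kl})$ and $P(G')=\pi_{kl}(1-\pi_k-\pi_l+\pi_{kl})$, so $P(G)-P(G')=\pi_k\pi_l-\pi_{kl}$.

Given the intersection and the symmetric difference of $s$ and $s'$, the set $s\setminus s'$ is a uniformly random half of the symmetric difference. If the latter contains $k$ and $l$, the conditional probabilities of $G$ and $G'$ are in the ratio $L:(L-1)$. Hence
$$\pi_k\pi_l-\pi_{kl}=P(G)\,E(1/L\mid G)\ge0.\tag{11}$$
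In particular, $P(G)\ge\pi_kq_l\,\pi_lq_k$.

Conditioning on the inclusion or exclusion of one unit leaves a rejective design on the others. By (11), all their inclusion probabilities move in the same direction, and their sum changes by at most one. Thus the probabilities $\tilde\pi_j=P(j\in s\mid k\in s,\ l\notin s)$ satisfy $\sum_{j\ne k,l}|\tilde\pi_j-\pi_j|\le2$. They are unchanged when $k$ and $l$ are exchanged, so
$$E(L\mid G)=1+\sum_{j\ne k,l}\tilde\pi_j(1-\tilde\pi_j)\le d+3 .$$
Applying Jensen's inequality in (11) proves the lemma. $\Box$
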